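\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\eapp}{\varepsilon_{\mathrm{approx}}}

\title{Particle Belief Guarantees for CVaR Costs via Averaging:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A POMDP planner can be made risk-averse by charging, at every step, the Conditional Value-at-Risk (CVaR) of the state cost under the belief. Pariente and Indelman bound the error in the resulting action value when beliefs are replaced by weighted particles. Their proof controls the cost distribution uniformly over thresholds and depths. We show that no uniform control is needed. The value gap is at most a constant times a weighted average of the errors of ordinary sample means, so Hoeffding's lemma and Jensen's inequality give the theorem in under a page. The resulting bound is explicit, saves a factor of the R\'enyi divergence bound, and has only the confidence level inside its logarithm. A short separate argument covers observations generated from the particle belief itself, a case the original coupling does not reach.
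\end{abstract}

\section{Introduction}

An online POMDP planner can rarely represent its belief exactly. It works with finitely many weighted particles, and so solves a particle belief MDP (PB-MDP) in place of the original problem. A guarantee for the planner carries over to the POMDP once the values of the two models are known to be close.

For costs that are linear in the belief, Lim et al.\ \cite{lim2020,lim2023} give such guarantees for optimal values, and Lev-Yehudi et al.\ \cite{levyehudi2024} give them for general policies. Pariente and Indelman \cite{pariente2026} introduce the CVaR of the immediate cost, which is nonlinear in the belief. Their main result \cite[Theorem~5.2]{pariente2026} bounds the gap between the two models for this cost. To handle the nonlinearity they prove a weighted Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and apply it at every depth.

We observe that the value gap depends on the particle errors only through averages. The CVaR error is bounded by an integral over cost thresholds, the return is a sum over depths, and the value is an expectation over trajectories. An exponential moment bound survives all three operations, whatever the dependence among the terms. It is therefore enough to consider one threshold at one depth along one trajectory, where the error is that of a sample mean. This gives two results:
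\begin{enumerate}
\item \textbf{A short proof of a stronger bound.} Theorem~\ref{thm:main} improves the approximation guarantee in the coupled setting in which \cite{pariente2026} proves it. The only concentration result we quote is Hoeffding's lemma.
\item \textbf{Particle-generated observations.} The PB-MDP of \cite{lim2023} draws observations from the particle belief, whereas the coupling draws them from the true belief. Theorem~\ref{thm:tau} shows that this changes only a constant. The bound of \cite{pariente2026} thus holds under both readings (Corollary~\ref{cor:source}).
\end{enumerate}

\section{Preliminaries}

\subsection{Conditional Value-at-Risk}

For $\alpha\in(0,1]$ and a bounded random variable $\xi$, let
$\CVaR_\alpha(\xi)\triangleq\inf_{u\in\mathbb R}\{u+\alpha^{-1}\E[(\xi-u)^+]\}$ \cite{rockafellar2000}.
This functional commutes with increasing affine maps. If $0\le\xi\le1$, the objective is nonincreasing for $u\le0$ and increasing for $u\ge1$, so
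\begin{equation}\label{eq:cvar}
\CVaR_\alpha(\xi)=\min_{0\le u\le1}\Big\{u+\frac1\alpha\int_u^1P(\xi\ge s)\,ds\Big\}\in[0,1].
\end{equation}

\subsection{Partially Observable Markov Decision Process}

The POMDP $M$ has initial belief $b_0$, transition kernel $\mathcal T(dx'\mid x,a)$, observation density $O(z\mid x)$, horizon $T$ and discount $\gamma\in(0,1]$. Its state cost satisfies $c_{\min}\le c(x,a)\le c_{\max}$, and $\Delta\rho\triangleq c_{\max}-c_{\min}$. After action $a$ at belief $b$, the next observation has density
\[
p(z\mid b,a)\triangleq\iint O(z\mid x')\,\mathcal T(dx'\mid x,a)\,b(dx).
\]
A realizable history $h_\ell=(a_0,z_1,\dots,a_{\ell-1},z_\ell)$ determines the belief $b_\ell$ by Bayes' rule.

\subsection{Particle Belief MDP}\label{sec:pbmdp}

Given a history, draw $N$ independent state paths $(x_i^{(0)},x_i^{(1)},\dots)$ from $b_0$ and $\mathcal T$, using its actions and ignoring its observations. Set
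\begin{equation}\label{eq:weights}
w_i^{(\ell)}\triangleq\prod_{n=1}^{\ell}\frac{O(z_n\mid x_i^{(n)})}{p(z_n\mid b_{n-1},a_{n-1})},
\qquad
W_\ell\triangleq\frac1N\sum_{i=1}^Nw_i^{(\ell)}.
\end{equation}
The particle belief $\bar b_\ell$ consists of the points $x_i^{(\ell)}$ with masses $w_i^{(\ell)}/(NW_\ell)$. The denominators in the product are the same for every $i$, so these are the usual normalized likelihood weights.

By Bayes' rule, $w_i^{(\ell)}$ is the density of the posterior path law with respect to the prior path law, evaluated at path $i$. The R\'enyi divergence condition (ii) of \cite{lim2023} bounds this density by $d\triangleq d_\infty^{\max}$ for every history; see also \cite[assumption~v]{levyehudi2024}. Hence, for a fixed history and $\ell\le T$, the pairs $(x_i^{(\ell)},w_i^{(\ell)})$ are i.i.d., and
\begin{equation}\label{eq:is}
0\le w_i^{(\ell)}\le d,
\qquad
\E\big[w_i^{(\ell)}f(x_i^{(\ell)})\big]=\E_{x\sim b_\ell}[f(x)]\quad\text{for all measurable }f\ge0.
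\end{equation}
Taking $f=1$ shows that $d\ge1$. Of the conditions (i)--(vi) of \cite{lim2023}, all assumed in \cite{pariente2026}, we use only (ii), bounded costs, the finite horizon and realizability.

The PB-MDP transition $\tau$ \cite[Definition~1]{lim2023} draws $z_{\ell+1}$ from $p(\cdot\mid\bar b_\ell,a_\ell)$, moves the particles independently of this draw, and reweights them. If all weights vanish, the particle belief is undefined. We then charge $c_{\min}$ at each remaining step and draw the remaining observations from the true model.

\section{Problem Formulation}\label{sec:problem}

Let $c_\alpha(b,a)$ and $\rho_\alpha(\bar b,a)$ be the $\CVaR_\alpha$ of $c(x,a)$ under $x\sim b$ and $x\sim\bar b$. Fix a realizable history $h_t$, an action $a$, a policy $\pi$ and $\delta\in(0,1)$. As in the proof in \cite{pariente2026}, both models use the actions $a_t=a$ and $a_\ell=\pi(h_\ell)$ for $\ell>t$; this includes every rule $a_\ell=\pi(b_\ell)$. Put $D\triangleq T-t$ and
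\[
G\triangleq\sum_{k=0}^D\gamma^k,\qquad
R\triangleq\sum_{\ell=t}^T\gamma^{\ell-t}c_\alpha(b_\ell,a_\ell),\qquad
\bar R\triangleq\sum_{\ell=t}^T\gamma^{\ell-t}\rho_\alpha(\bar b_\ell,a_\ell).
\]

Let $P$ be the coupling of \cite[Appendix~E.1]{pariente2026}: the true POMDP generates the history after $h_t$, and given that history the particles are as in Section~\ref{sec:pbmdp}. Let $P^\tau$ be the law that agrees with $P$ up to time $t$ and then follows $\tau$. Write $\F_n$ for the $\sigma$-algebra of the history and particles up to time $n$, and $\E_t$, $\E_t^\tau$ for the two conditional expectations given $\F_t$. Suppressing $\pi$, $t$, $a$ and $\alpha$, the action values are
\begin{equation}\label{eq:values}
Q_M\triangleq\E[R]=\E_t[R],\qquad
Q_{M_P}\triangleq\E_t[\bar R],\qquad
Q^\tau_{M_P}\triangleq\E^\tau_t[\bar R].
\end{equation}
Here $\E[R]=\E_t[R]$ because the true future observations are independent of $\F_t$. The last two values are random through $\bar b_t$. In \cite{pariente2026} the PB-MDP value is defined by a Bellman recursion and then evaluated under $P$, that is, as $Q_{M_P}$. With the transition of \cite{lim2023}, the recursion gives $Q^\tau_{M_P}$. We treat both.

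Our target \cite[Theorem~5.2]{pariente2026} is that, with probability at least $1-\delta$,
\begin{equation}\label{eq:target}
|Q_M-Q_{M_P}|\le\frac{\Delta\rho\,d}{\alpha}\,G\,\eapp,
\end{equation}
where $\eapp$ is the least $\varepsilon>0$ such that
\begin{equation}\label{eq:implicit}
2\big(\lceil4d/\varepsilon\rceil+2\big)(D+1)\exp\!\big(-N\varepsilon^2/(8d^2)\big)\le\delta.
\end{equation}
Appendix~\ref{app:examples} shows that the shared action rule and the path form of the divergence bound are both needed for this statement to be true.

\subsection{Comparison with Prior Analyses}

\begin{enumerate}
\item \textbf{Induction over a search tree} \cite{lim2020,lim2023,levyehudi2024} applies a concentration inequality for self-normalized importance sampling at every node and takes a union bound over the nodes. These results concern costs that are linear in the belief.

\item \textbf{Uniform control of the cost distribution} \cite{pariente2026} starts with a grid of thresholds and a union bound over it (Lemma~D.1 there). A second concentration event handles the total weight (Lemma~D.2). The proof then uses the Wasserstein continuity of CVaR (Lemma~C.1), takes a union bound over depths, and passes from a good event to the values (Proposition~5.1). This last step integrates over all trajectories an inequality derived only on the good event, so the complement needs a further argument.

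\item \textbf{Averaging (this work)} uses no grid, uniform deviation inequality or union bound. Its only tail estimate comes after all expectations have been taken, so no exceptional set has to be integrated.
\end{enumerate}

Our ingredients are classical. Hoeffding \cite[Section~5]{hoeffding1963} used Jensen's inequality in the same way, for averages of dependent sample means. Bounding a CVaR error by an integrated distribution error is the Wasserstein approach of Bhat and Prashanth \cite{bhat2019}. That integral also appears in \cite[Lemma~C.1]{pariente2026}, where it is then bounded by a supremum. Separating the error of the total weight is standard in importance sampling; see, e.g., \cite[Theorem~8]{cardoso2022}. The simplification comes from keeping the integral and treating the whole value gap as a single average.

\section{Particle Belief Approximation Guarantees}

All the bounds are trivial if $\Delta\rho=0$. Otherwise, replacing $c$ by $(c-c_{\min})/\Delta\rho$ divides each value gap by $\Delta\rho$, so in the proofs we take $c_{\min}=0$ and $c_{\max}=1$. For $s\in[0,1]$ define
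\[
S_\ell(s)\triangleq P_{x\sim b_\ell}\big(c(x,a_\ell)\ge s\big),\qquad
\hat S_\ell(s)\triangleq\frac1N\sum_{i=1}^Nw_i^{(\ell)}\,\mathbf 1\big(c(x_i^{(\ell)},a_\ell)\ge s\big),
\]
and let $e_\ell(s)\triangleq\hat S_\ell(s)-S_\ell(s)$. The estimate $\hat S_\ell$ is a plain sample mean, with no division by the total weight. In particular, $e_\ell(0)=W_\ell-1$.

\begin{proposition}[Pathwise Bound]\label{prop:path}
For costs in $[0,1]$, every realization satisfies
\[
|\rho_\alpha(\bar b_\ell,a_\ell)-c_\alpha(b_\ell,a_\ell)|\le|e_\ell(0)|+\frac1\alpha\int_0^1|e_\ell(s)|\,ds .
\]
\end{proposition}

\begin{proof}
Drop the arguments and the index $\ell$. Apply \eqref{eq:cvar} to both beliefs and multiply the second identity by $W$:
\[
c_\alpha=\min_{0\le u\le1}\Big\{u+\frac1\alpha\int_u^1S\Big\},\qquad
W\rho_\alpha=\min_{0\le u\le1}\Big\{Wu+\frac1\alpha\int_u^1\hat S\Big\}.
\]
The second identity also holds when $W=0$. Adding $(1-W)\rho_\alpha$ to it writes $\rho_\alpha$ as a minimum whose objective differs from that of $c_\alpha$ by
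\[
(u-\rho_\alpha)\,e(0)+\frac1\alpha\int_u^1e .
\]
Since $|u-\rho_\alpha|\le1$, the objectives differ by at most the claimed bound for every $u$. Hence so do their minima.
\end{proof}

\begin{theorem}[POMDP--PB-MDP Approximation]\label{thm:main}
Let $\eta\triangleq d\sqrt{\ln(2/\delta)/(2N)}$. In the setting of Section~\ref{sec:problem}, for every $N\ge1$, with probability at least $1-\delta$,
\[
|Q_M-Q_{M_P}|\le\Big(1+\frac1\alpha\Big)\Delta\rho\,G\,\eta .
\]
\end{theorem}

\begin{proof}
\textbf{The gap is bounded by an average.} Let $K\triangleq(1+1/\alpha)G$. By \eqref{eq:values} and Proposition~\ref{prop:path}, $|Q_M-Q_{M_P}|\le KY$, where
\begin{equation}\label{eq:Y}
Y\triangleq\frac1K\sum_{\ell=t}^T\gamma^{\ell-t}\,\E_t\Big[|e_\ell(0)|+\frac1\alpha\int_0^1|e_\ell(s)|\,ds\Big].
\end{equation}
The coefficients have total mass one. Thus $Y=\E_t\int|e_\ell(s)|\,d\mu(\ell,s)$ for a deterministic probability measure $\mu$.

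\textbf{Moment bound.} Hoeffding's lemma \cite{hoeffding1963} states that $\E\exp(\theta(\xi-\E\xi))\le\exp(\theta^2d^2/8)$ for $0\le\xi\le d$ and all real $\theta$. Fix $\ell$ and $s$ and condition on the history. By \eqref{eq:is}, $e_\ell(s)$ is the centered mean of $N$ independent variables in $[0,d]$. Apply the lemma to each with $\theta=\pm\lambda/N$ and average over the history to get $\E\cosh(\lambda e_\ell(s))\le\exp(\lambda^2d^2/(8N))$. Since $\cosh$ is even and convex, Jensen's inequality gives, for all $\lambda>0$,
\begin{equation}\label{eq:moment}
\E\cosh(\lambda Y)\le\int\E\cosh\big(\lambda e_\ell(s)\big)\,d\mu(\ell,s)\le\exp\Big(\frac{\lambda^2d^2}{8N}\Big).
\end{equation}

\textbf{Tail bound.} By Markov's inequality with $\lambda=4N\eta/d^2$,
\begin{equation}\label{eq:tail}
P(Y>\eta)\le\frac{\E\cosh(\lambda Y)}{\cosh(\lambda\eta)}
\le2\exp\Big(\frac{\lambda^2d^2}{8N}-\lambda\eta\Big)
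=2\exp\Big(-\frac{2N\eta^2}{d^2}\Big)=\delta .
\end{equation}
Hence $|Q_M-Q_{M_P}|\le K\eta$ with probability at least $1-\delta$.
\end{proof}

This completes the argument in the coupled setting of \cite{pariente2026}. Drawing the observations from the particles adds one more term to the average, as shown in Appendix~\ref{app:tau}.

\begin{theorem}[Particle-Generated Observations]\label{thm:tau}
In the same setting, with probability at least $1-\delta$,
\[
|Q_M-Q^\tau_{M_P}|\le\Big(2+\frac1\alpha\Big)\Delta\rho\,G\,\eta .
\]
\end{theorem}

\begin{corollary}[Theorem 5.2 of Pariente and Indelman]\label{cor:source}
The bound \eqref{eq:target} holds with probability at least $1-\delta$, even without its leading factor $d$. The same is true with $Q^\tau_{M_P}$ in place of $Q_{M_P}$.
\end{corollary}

\begin{proof}
The prefactor in \eqref{eq:implicit} is at least $2$, so $\eapp\ge d\sqrt{8\ln(2/\delta)/N}=4\eta$. Therefore $(2+1/\alpha)\eta\le3\eta/\alpha\le\eapp/\alpha$. Apply Theorem~\ref{thm:main} for $Q_{M_P}$ and Theorem~\ref{thm:tau} for $Q^\tau_{M_P}$, and recall that $d\ge1$.
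\end{proof}

\begin{remark}[Rates]
The two rate statements that accompany the theorem in \cite{pariente2026} follow from \eqref{eq:implicit} alone. Let $L(\varepsilon)\triangleq\ln\big(2(\lceil8d/\varepsilon\rceil+2)(D+1)/\delta\big)$. Since $\eapp/2$ violates \eqref{eq:implicit}, we have $\eapp<d\sqrt{32L(\eapp)/N}$. If $N\ge32(d/\alpha)^2L(\alpha)$, then $\alpha/2$ satisfies \eqref{eq:implicit}, so $\eapp<\alpha$. Our proofs do not need this last condition.
\end{remark}

\begin{remark}[Other couplings]
The proof of Theorem~\ref{thm:main} allows $\F_t$ to be replaced by any $\sigma$-algebra independent of the future observations. For example, one may freeze all the random seeds of the particles and average only over the true trajectory. The proof also applies to any other i.i.d.\ weighted sample satisfying \eqref{eq:is}.
\end{remark}

\section{Conclusion}

The particle belief guarantee for CVaR costs follows from one pathwise inequality and one exponential moment bound. Averaging over thresholds, depths and trajectories before estimating a probability shortens the proof and sharpens the bound.

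\paragraph{Limitations and future work.}
Like the original theorem, our results concern one fixed policy and particles that are not resampled. The constant $d$ can grow exponentially with the depth, and we do not claim that the dependence on $d$ or $\alpha$ is optimal. A guarantee that holds for all policies simultaneously would need an additional argument.

\begin{thebibliography}{9}

\bibitem{bhat2019}
S.~P. Bhat and Prashanth L.~A.
Concentration of risk measures: A Wasserstein distance approach.
In \emph{Advances in Neural Information Processing Systems}, volume~32, 2019.

\bibitem{cardoso2022}
G.~Cardoso, S.~Samsonov, A.~Thin, E.~Moulines, and J.~Olsson.
BR-SNIS: Bias reduced self-normalized importance sampling.
arXiv:2207.06364, 2022.

\bibitem{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

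\bibitem{levyehudi2024}
I.~Lev-Yehudi, M.~Barenboim, and V.~Indelman.
Simplifying complex observation models in continuous POMDP planning with probabilistic guarantees and practice.
In \emph{AAAI}, 2024. arXiv:2311.07745.

\bibitem{lim2020}
M.~H. Lim, C.~J. Tomlin, and Z.~N. Sunberg.
Sparse tree search optimality guarantees in POMDPs with continuous observation spaces.
In \emph{IJCAI}, 2020. arXiv:1910.04332.

\bibitem{lim2023}
M.~H. Lim, T.~J. Becker, M.~J. Kochenderfer, C.~J. Tomlin, and Z.~N. Sunberg.
Optimality guarantees for particle belief approximation of POMDPs.
\emph{Journal of Artificial Intelligence Research}, 77:1591--1636, 2023.

\bibitem{pariente2026}
Y.~Pariente and V.~Indelman.
Risk-averse online POMDP planning via CVaR of the immediate cost with performance guarantees.
arXiv:2609.35874, 2026.

\bibitem{rockafellar2000}
R.~T. Rockafellar and S.~Uryasev.
Optimization of conditional value-at-risk.
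\emph{Journal of Risk}, 2:21--42, 2000.

\bibitem{tsybakov2009}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:tau}}\label{app:tau}

An alternative bound in \cite[Appendix~F]{pariente2026} takes the per-step total variation distance between the two observation laws as an assumption. We bound the distance between the entire processes, using only the final total weight. The last step adapts Le Cam's comparison of the total variation and Hellinger distances \cite[Section~2.4]{tsybakov2009}.

\begin{lemma}[Observation Mismatch]\label{lem:tv}
The law $P^\tau$ has a density $\Lambda$ with respect to $P$, with $\E_t\Lambda=1$ and
\[
\tfrac12\,\E_t|\Lambda-1|\le U\triangleq\big(\E_t[(W_T-1)^2]\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{The density.} For $t<n\le T$, let $p_n=p(\cdot\mid b_{n-1},a_{n-1})$ and $\bar p_n=p(\cdot\mid\bar b_{n-1},a_{n-1})$, with $\bar p_n=p_n$ if $W_{n-1}=0$. By \eqref{eq:is},
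\[
\E[W_{n-1}\,\bar p_n(z)\mid h_{n-1}]=p_n(z).
\]
Integrating over $\{z:p_n(z)=0\}$ shows that almost surely $\bar p_n$ gives this set no mass. Hence $r_n\triangleq\bar p_n(z_n)/p_n(z_n)$ satisfies $\E[r_n\mid\F_{n-1}]=1$. The particles move in the same way under both laws, so $\Lambda=\prod_{n=t+1}^Tr_n$ and $\E_t\Lambda=1$.

\textbf{Factoring the total weight.} Averaging \eqref{eq:weights} over the particle moves at step $n$ gives
\[
\E[W_n\mid\F_{n-1},z_n]=W_{n-1}r_n .
\]
In particular, $\E_tW_T=W_t$. Let $m_n\triangleq W_n/(W_{n-1}r_n)$. Where the denominator vanishes, $W_n=0$ almost surely, and we set $m_n=1$. Then $W_n=W_{n-1}r_nm_n$ and $\E[m_n\mid\F_{n-1}]=1$. So $\Gamma\triangleq W_t\prod_{n=t+1}^Tm_n$ satisfies
\[
\Lambda\Gamma=W_T,\qquad\E_t\Gamma=W_t .
\]

\textbf{Comparing square roots.} These identities and $|\sqrt w-1|\le|w-1|$ give
\[
\E_t\big[(\sqrt\Lambda-\sqrt\Gamma)^2\big]=1+W_t-2\,\E_t\sqrt{W_T}=\E_t\big[(\sqrt{W_T}-1)^2\big]\le U^2 .
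\]
Now write $\Lambda-1=\sqrt\Lambda\,(\sqrt\Lambda-\sqrt\Gamma)+(\sqrt{W_T}-1)$. By Cauchy--Schwarz and $\E_t\Lambda=1$, the absolute value of each term has conditional mean at most $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tau}]
With costs in $[0,1]$ we have $0\le\bar R\le G$, so Lemma~\ref{lem:tv} gives
\[
|Q^\tau_{M_P}-Q_{M_P}|=\big|\E_t[(\Lambda-1)(\bar R-G/2)]\big|\le GU .
\]
With $K$ and $Y$ as in \eqref{eq:Y}, it follows that
\[
|Q_M-Q^\tau_{M_P}|\le(K+G)\,Y',\qquad Y'\triangleq\frac{KY+GU}{K+G}.
\]
The map $v\mapsto\cosh(\lambda\sqrt v)$ is convex on $[0,\infty)$, being a power series with nonnegative coefficients. Since $U^2=\E_t[e_T(0)^2]$, Jensen's inequality gives
\[
\E\cosh(\lambda U)\le\E\cosh\big(\lambda e_T(0)\big)\le\exp\big(\lambda^2d^2/(8N)\big).
\]
By \eqref{eq:moment} and convexity, $Y'$ satisfies the same bound. The computation \eqref{eq:tail} then gives $P(Y'>\eta)\le\delta$, and $K+G=(2+1/\alpha)G$.
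\end{proof}

\section{Necessity of the Two Conventions}\label{app:examples}

For fixed $d$, $D$ and $\delta$, we have $\eapp\to0$ as $N\to\infty$. The following examples therefore show that \eqref{eq:target} fails if either convention is dropped.

\paragraph{The action rule is shared.}
Let the states be i.i.d.\ uniform on $[0,1]$ and the observations uninformative, so that $d=1$. Take actions $\{0,1\}$, cost $c(x,a)=a$ and $D=1$. Let $\pi$ choose action $1$ exactly at finitely supported beliefs. If $\pi$ were evaluated at $b_{t+1}$ in one model and at $\bar b_{t+1}$ in the other, the gap would equal $\gamma$ for every $N$.

\paragraph{The divergence bound concerns paths.}
In \cite{pariente2026}, the R\'enyi condition of \cite{lim2023} is written as $d_\infty(b_\ell\|q_\ell)\le d$, where $q_\ell$ is the prior law of the state at time $\ell$. For likelihood weights, a bound on these marginals alone is not enough.

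Let the states be i.i.d.\ uniform on $\{0,1\}$, each observed correctly with probability $3/4$. Then $b_\ell/q_\ell\le3/2$ for every history. Take $c(x,a)=x$, $\alpha=1$, $T=t$ and $z_1=\dots=z_t=1$, so that $Q_M=3/4$. The weights are proportional to $3^{B_i}$, where the $B_i$ are independent $\mathrm{Binomial}(t,1/2)$ variables. For fixed $N$ and $t\to\infty$, all differences $|B_i-B_j|$ with $i\ne j$ tend to infinity in probability. One particle then carries almost all the mass, so the gap exceeds $1/5$ with probability tending to one. Yet the right-hand side of \eqref{eq:target} with $d=3/2$ does not depend on $t$, and is below $1/5$ for large $N$.

\end{document}
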